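# Dissipation Instead of Time: Long-Time Accuracy of Underdamped Langevin Integrators without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underdamped Langevin dynamics (ULD) is often simulated on non-convex landscapes, where the events of interest take exponentially long. Altschuler, Chewi and Zhang showed that the discretization error then grows at most linearly in time. We ask whether it has to grow at all, and find that the answer depends on detailed balance.

For the standard Metropolized integrator, we bound the total variation distance between the laws of the chain and of the diffusion by the step size times the initial relative entropy, up to a factor linear in the dimension. If the force is bounded, the bound does not depend on the time horizon. For general smooth potentials, the horizon enters through its logarithm. No convexity, isoperimetry or mixing is assumed, and the linear dependence on the entropy is sharp. In contrast, three standard unadjusted integrators, including the randomized midpoint method, do accumulate error linearly at every step size.

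## 1 Introduction

Molecular dynamics and many sampling algorithms discretize the underdamped Langevin diffusion
$$dX_t=P_t\,dt,\qquad dP_t=(-\nabla V(X_t)-\gamma P_t)\,dt+\sqrt{2\gamma}\,dB_t .\tag{ULD}$$
Its stationary law is $\boldsymbol\pi=\pi\otimes\mathcal N(0,I)$, where $\pi\propto e^{-V}$ on $\mathbb R^d$. We write $\mathbf P_t$ for its transition kernel. We assume $\|\nabla^2V\|_{\rm op}\le1$; any other Hessian bound reduces to this one by rescaling.

**Motivation for long horizons.** When $V$ has several wells, one wants dynamical information, such as the probability that a system prepared in one well is found in another at time $T$. This changes on a time scale exponential in the barrier height. A simulation with step size $h$, started from $\boldsymbol\mu$, can be trusted only if its law after $N=T/h$ steps is close to $\boldsymbol\mu\mathbf P_T$ for such $T$.

**Analysis over long horizons.** Two kinds of estimates are available. The first uses mixing to erase old errors [EGZ19, SW24, LWY26]. It is uniform in time, but its constants grow with the mixing time. The second uses only the regularizing effect of the noise. The local error framework of [ACZ25] is of this kind. For the randomized midpoint method it gives a KL error of order $h^3T$, up to logarithms and factors depending on $d$ and $\boldsymbol\mu$.

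For a metastable system, both kinds require a step size exponentially small in the barrier height. The framework of [ACZ25] reduces the accumulation of error from exponential to linear in $T$, which raises the following question.

> *Is the remaining linear growth real, and can an integrator with a fixed step size avoid it?*

### 1.1 Contribution

We answer both parts affirmatively.

**A local error framework without a time horizon.** In §3 we consider splitting schemes that satisfy detailed balance up to a momentum flip. Their error at time $T$ is controlled by their error over one unit of time, multiplied by $1+\mathsf{KL}(\boldsymbol\mu\,\|\,\boldsymbol\pi)$. Thus the entropy available for dissipation takes the place of $T$.

**Application to generalized Hamiltonian Monte Carlo.** In §4 we apply the framework to GHMC [Hor91], which evaluates $V$ and $\nabla V$ once per step.

**Theorem 1.1** (Informal version of Theorem 4.1). *The GHMC kernel $\mathbf Q$ satisfies*
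$$\sup_{N\ge1/h}\mathsf{TV}(\boldsymbol\mu\mathbf Q^N,\boldsymbol\mu\mathbf P_{Nh})\lesssim h\,\big(d+\|\nabla V\|_\infty^2\big)\,\big(1+\mathsf{KL}(\boldsymbol\mu\,\|\,\boldsymbol\pi)\big).$$
*If the force is unbounded, the same bound holds up to time $T$ with $\|\nabla V\|_\infty^2$ replaced by $\log(1+\chi^2(\boldsymbol\mu\,\|\,\boldsymbol\pi))+\log T$.*

The implied constant depends only on the friction. So a step size inverse polynomial in the barrier height reproduces the whole metastable evolution of the law. Under a Poincaré inequality, the bound holds at all times and depends only logarithmically on the Poincaré constant.

**Lower bounds.** In §5 we show that the Metropolis filter is responsible for this behavior.

**Theorem 1.2** (Informal version of Theorem 5.1). *Consider the exponential Euler scheme, the randomized midpoint scheme of [ACZ25], or GHMC without its filter. For every $h\le1/2$ and $N\ge\mathrm{poly}(1/h)$, there is a one-dimensional example with $|V'|,|V''|\le1$ and $d\boldsymbol\mu/d\boldsymbol\pi\le30$ in which the TV error is at least $0.9$ and the KL error is at least $N/\mathrm{poly}(1/h)$.*

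On the same examples GHMC has error $O(h)$ at all times $T\ge1$. We also show that the product $h\cdot\mathsf{KL}(\boldsymbol\mu\,\|\,\boldsymbol\pi)$ in Theorem 1.1 is sharp up to a logarithm (Proposition 5.2).

These results concern the accuracy of the dynamics, and they do not improve the query complexity of sampling. We have not optimized the dependence on $d$ or $\gamma$. We do not know whether the $\log T$ term is needed for unbounded forces.

### 1.2 Techniques

**Starting point.** In [ACZ25] the local error is measured from each starting point, so every step has a cost. We measure it after averaging over the current law. This error vanishes at equilibrium, and we show that it nearly vanishes at any *local* equilibrium, such as a mixture of wells with the wrong weights. Invariance of $\boldsymbol\pi$ alone would not give this: on a long flat circle, a small rotation preserves $\boldsymbol\pi$ but transports mass indefinitely. Detailed balance excludes such currents.

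**Degenerate noise.** The entropy dissipated in one step controls the density only in the momentum variable. The chain has no usable derivative estimates in position, because of its rejections. We obtain a Lipschitz approximation to the square root of the density by taking a trimmed mean under the kernel of the *exact* diffusion. The Harnack inequality of [ACZ25] makes this function Lipschitz, and trimming makes it insensitive to the difference between the two kernels.

**Lower bounds.** An unadjusted scheme experiences fine ripples in the force as extra noise. Modulating the ripples in space creates a position-dependent temperature, which drives a current as in Büttiker's ratchet [Büt87]. We compute the current to third order in the amplitude of the force. Its main term is a sum of squares, so it cannot cancel.

### 1.3 Related work

**Long-time error bounds.** Linear growth in KL was shown for the overdamped Euler scheme in [MFWB22]. For potentials that are convex outside a ball, [HN26] proves Harnack inequalities for ULD that decay in time, with constants exponential in the parameters.

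Path-space rejection sampling [CCRZ26] reaches long horizons in another way. It makes the error of each step much smaller than $1/N$, using a random number of queries and a step size that depends logarithmically on $N$. Its dependence on dimension and accuracy is better than ours. Our result concerns a different phenomenon, namely local errors of fixed size that do not add up.

**Metropolized integrators.** The closest work is [BV10], which proves accuracy on finite time intervals with constants depending on $T$. For MALA, [BH13] combines finite-time accuracy with the mixing of the diffusion.

**Perturbation without mixing.** For elliptic diffusions, the effect of changing the diffusion matrix is controlled by a time-integrated Fisher information [BRS16]. Related response inequalities appear in stochastic thermodynamics [DS20]. For finite chains, entrywise perturbation bounds for the stationary law need no spectral gap [TVW15]. These ideas motivated ours. They do not apply here, since ULD is degenerate and non-reversible, and its one-step kernel is singular to that of GHMC.

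## 2 Preliminaries

Throughout, $V$ is smooth, $e^{-V}$ is integrable, and $\|\nabla^2V\|_{\rm op}\le1$. To justify differentiations, we assume that the higher derivatives of $V$ are bounded; no constant depends on them. Constants $c,C$, and those implied by $\lesssim$, may depend on $\gamma$. For $z=(x,p)$ let
$$\Lambda(z)=d+|p|^2+|\nabla V(x)|^2 .$$
The function $\sqrt\Lambda$ is $1$-Lipschitz.

We use three further kernels:

- $\mathbf H_t$, the Hamiltonian flow $\Phi_t$;
- $\mathbf O_t$, the refreshment $p\mapsto e^{-\gamma t}p+\sqrt{1-e^{-2\gamma t}}\,\xi$ with $\xi\sim\mathcal N(0,I)$;
- $\mathbf S$, the flip $S(x,p)=(x,-p)$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\boldsymbol\pi)$, and $\Pi$ averages over $p\sim\mathcal N(0,I)$. The Gaussian Poincaré inequality and an integration by parts give, respectively,
$$\Pi(\psi-\Pi\psi)^2\le\Pi|\nabla_p\psi|^2,\qquad \Pi(|p|^2\psi^2)\le2d\,\Pi\psi^2+4\,\Pi|\nabla_p\psi|^2.\tag{2.1}$$

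**Lemma 2.1** (Change of measure). *We have $\pi(e^{|\nabla V|^2/4})\le2^{d/2}$. Consequently $\boldsymbol\mu(\Lambda)\lesssim d+\mathsf{KL}(\boldsymbol\mu\,\|\,\boldsymbol\pi)$.*

*Proof.* The inequality $V(x-y)\le V(x)-y\cdot\nabla V(x)+|y|^2/2$ gives $\pi(e^{y\cdot\nabla V})\le e^{|y|^2/2}$. Average over $y\sim\mathcal N(0,I/2)$, then use the Donsker–Varadhan inequality. ∎

Write $\mathsf R_2=\log(1+\chi^2)$. The first inequality below is a case of [ACZ25, Theorem 3.2]; see also [GW12]. The second is a shift Harnack inequality in the sense of [Wan14].

**Proposition 2.2** (Harnack inequalities). *For $0<t\le5$,*
$$\mathsf R_2(\delta_{z'}\mathbf P_t\,\|\,\delta_z\mathbf P_t)\lesssim\frac{|x-x'|^2}{t^3}+\frac{|p-p'|^2}{t},\qquad \mathsf R_2(\delta_z\mathbf P_t*\delta_e\,\|\,\delta_z\mathbf P_t)\lesssim\frac{|e|^2}{t^3}.$$

*Proof.* For a deterministic curve $\xi$, the process $(X+\xi,P+\dot\xi)$ solves (ULD) with an extra drift of norm at most $|\ddot\xi|+\gamma|\dot\xi|+|\xi|$. Apply Girsanov's theorem with $\xi$ the cubic that has the required boundary values. ∎

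Let $\mathrm{Var}_t\phi=\mathbf P_t\phi^2-(\mathbf P_t\phi)^2$. By Cauchy–Schwarz, the first inequality implies, for $t\le5$,
$$|\nabla\mathbf P_t\phi|^2\lesssim t^{-3}\,\mathrm{Var}_t\phi,\qquad|\nabla_p\mathbf P_t\phi|^2\lesssim t^{-1}\,\mathrm{Var}_t\phi,\tag{2.2}$$
$$(\mathbf P_t\phi(z'))^2\le e^{C|z-z'|^2}\,\mathbf P_t\phi^2(z)\qquad(t\ge1/2).\tag{2.3}$$
Synchronous coupling gives, again for $t\le5$,
$$|Z_t-Z_t'|\lesssim|z-z'|,\qquad|\nabla\mathbf P_t\phi|\lesssim\mathbf P_t|\nabla\phi|.\tag{2.4}$$

## 3 Local error framework for Metropolized discretizations

### 3.1 Main result

Let $h\le1$ and $m=\lceil1/h\rceil$. We study $\mathbf Q=\mathbf M\mathbf O_h$, which is an approximate Hamiltonian step $\mathbf M$ followed by a refreshment.

**Assumption 3.1.** There is a constant $A$ such that the following hold for all $z$.

1. (Detailed balance) The kernel $\mathbf M\mathbf S$ is reversible with respect to $\boldsymbol\pi$.
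2. (Local error) From $z$, the kernel $\mathbf M$ moves to $Sz$ with probability $r(z)\le Ah^2\Lambda(z)$. Otherwise it moves to a point within $Ah^2\sqrt{\Lambda(z)}$ of $\Phi_h(z)$.
3. (Accuracy over unit time) $\mathsf{TV}(\delta_z\mathbf Q^k,\delta_z\mathbf P_{kh})\le Ah\Lambda(z)$ for $m\le k\le2m$.

In this section constants may also depend on $A$.

**Theorem 3.2** (Local error framework). *Adopt Assumption 3.1. Let $G\ge\sqrt d$, let $\boldsymbol\mu_n=\boldsymbol\mu\mathbf Q^n$, and set $b_n=\boldsymbol\mu_n(|\nabla V|^2\,\mathbb 1_{|\nabla V|>G})$. For all $N\ge m$,*
$$\mathsf{TV}(\boldsymbol\mu\mathbf Q^N,\boldsymbol\mu\mathbf P_{Nh})\lesssim hG^2\,\big(1+\mathsf{KL}(\boldsymbol\mu\,\|\,\boldsymbol\pi)\big)+h^2\sum_{n<N}b_n .$$

The last term vanishes when $|\nabla V|\le G$. For any start with finite $\chi^2$ divergence, each $b_n$ is exponentially small in $G^2$, as we show in §4.

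### 3.2 Technical overview

Write $\mathbf P=\mathbf P_h$, $D=G^2$ and $\mathsf K_n=\mathsf{KL}(\boldsymbol\mu_n\,\|\,\boldsymbol\pi)$. We may assume that $\mathsf K_0<\infty$ and that $hD$ is below a small constant, since otherwise the theorem is trivial.

The kernel $\mathbf Q$ preserves $\boldsymbol\pi$, so $\mathsf K_n$ is non-increasing. For $n\ge1$ define the dissipation rate
$$\mathcal D_n=(\mathsf K_n-\mathsf K_{n+m})+\frac{\mathsf K_{n-1}-\mathsf K_n}{h}+\frac{b_n}{D}.$$
Telescoping gives
$$h\sum_{1\le n<N}\mathcal D_n\le3\mathsf K_0+\frac hD\sum_{n<N}b_n.\tag{3.1}$$
The main estimate bounds the error of one step by $\mathcal D_n$ and an energy of the test function.

**Proposition 3.3** (Averaged local error). *Let $n\ge1$, and let $\phi\in C_b^\infty$ satisfy $|\phi|+|\nabla\phi|\lesssim1$. Then*
$$\big|\boldsymbol\mu_n(\mathbf Q-\mathbf P)\mathbf P^m\phi\big|\lesssim h^2D\,\big(\mathcal D_n+\boldsymbol\mu_n\mathbf P^{m+1}|\nabla\phi|^2\big).$$

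We study the density in §3.3 and the test function in §3.4. We prove the proposition in §3.5 and sum it over $n$ in §3.6. Throughout, let
$$R(z)=(A+2)\,h\sqrt{\Lambda(z)}.$$
The closed ball $B(z,R(z))$ contains $\Phi_t(z)$ for $t\le h$, as well as every accepted move of $\mathbf M$.

### 3.3 Regularity of the numerical density

Let $f_n=d\boldsymbol\mu_n/d\boldsymbol\pi$ and $u_n=\sqrt{f_n}$.

**Lemma 3.4** (Local equilibrium). *For each $n\ge1$ there is a locally Lipschitz function $w\ge0$ of $x$ alone, vanishing where $|\nabla V|\ge G+2$, with the following property. Let $\rho=u_n-w$, and let $\ell_*(z)$ be the Lipschitz constant of $w$ on $B(x,R(z))$. Then*
$$\|\rho\|^2\lesssim\mathcal D_n,\qquad\int\Lambda\,\big(\rho^2+(1+R)^2\ell_*^2\big)\,d\boldsymbol\pi\lesssim D\,\mathcal D_n .$$

*Proof.* **Step 1: consequences of dissipation.** The reverse log-Sobolev inequality for the Ornstein–Uhlenbeck semigroup [BGL14, Theorem 5.5.2] states that
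$$\mathbf O_h(f\log f)-\mathbf O_hf\log\mathbf O_hf\ge\frac{e^{2\gamma h}-1}{2}\,\frac{|\nabla_p\mathbf O_hf|^2}{\mathbf O_hf}.$$
Apply it to the density of $\boldsymbol\mu_{n-1}\mathbf M$ and integrate. With $\bar u=\Pi u_n$, (2.1) then gives
$$\|u_n-\bar u\|^2\le\|\nabla_pu_n\|^2\le\frac{\mathsf K_{n-1}-\mathsf K_n}{4\gamma h}\lesssim\mathcal D_n.\tag{3.2}$$

Next let $(\hat Z_k)$ be the stationary $\mathbf Q$-chain. Both $f_n(\hat Z_0)$ and $f_{n+m}(\hat Z_m)$ are probability densities on its path space, and their KL divergence is $\mathsf K_n-\mathsf K_{n+m}$. Since KL dominates the squared Hellinger distance (compare [Mic97]),
$$\mathbb E\big(u_n(\hat Z_0)-u_{n+m}(\hat Z_m)\big)^2\le\mathsf K_n-\mathsf K_{n+m}.$$
Define
$$\hat\nu_x=(\delta_x\otimes\mathcal N(0,I))\mathbf Q^m,\qquad s(x)^2=\int(u_{n+m}-\bar u(x))^2\,d\hat\nu_x .$$
The last inequality and (3.2) give $\|s\|^2\lesssim\mathcal D_n$.

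**Step 2: the trimmed mean.** Let $\nu_x=(\delta_x\otimes\mathcal N(0,I))\mathbf P^m$ and $\vartheta(t)=\min\{1,(3t-1)_+\}$. Set
$$w_0(x)=\int_0^\infty\vartheta\big(\nu_x\{u_{n+m}>t\}\big)\,dt .$$
By Proposition 2.2, $\mathsf{TV}(\nu_y,\nu_{y'})\le C_0|y-y'|$ for some $C_0\ge1$. Put $\delta=1/(12C_0)$ and $\mathcal G=\{|\nabla V|\le G+3\}$.

For $x\in\mathcal G$, Assumption 3.1(3) gives $\mathsf{TV}(\nu_x,\hat\nu_x)\le1/12$. Hence, by Chebyshev's inequality, every $y\in B(x,\delta)$ satisfies
$$\nu_y\{|u_{n+m}-\bar u(x)|>3s(x)\}\le\tfrac19+\tfrac1{12}+\tfrac1{12}<\tfrac13 .$$
The integrand defining $w_0(y)$ therefore equals $1$ for $t<\bar u(x)-3s(x)$ and equals $0$ for $t\ge\bar u(x)+3s(x)$. It follows that on $B(x,\delta)$, the function $w_0$ is within $3s(x)$ of $\bar u(x)$ and is $18C_0s(x)$-Lipschitz.

Let $w=\chi w_0$, where $\chi=\min\{1,(G+2-|\nabla V|)_+\}$, and let
$$\ell=\mathbb 1_{\mathcal G}\,\big(s+\bar u\,\mathbb 1_{|\nabla V|>G}\big).$$
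Then $w$ is $C\ell(x)$-Lipschitz on $B(x,\delta)$ for every $x$, and $|\bar u-w|\le3s+\bar u\,\mathbb 1_{|\nabla V|>G}$. Since $\|\bar u\,\mathbb 1_{|\nabla V|>G}\|^2\le b_n/D$, we obtain $\|\ell\|^2+\|\rho\|^2\lesssim\mathcal D_n$.

We have $\nabla_p\rho=\nabla_pu_n$, and $\rho=u_n$ where $|\nabla V|\ge G+2$. So (2.1) gives
$$\int\Lambda\rho^2\,d\boldsymbol\pi\le\big(3d+(G+2)^2\big)\|\rho\|^2+4\|\nabla_pu_n\|^2+b_n\lesssim D\,\mathcal D_n .$$

**Step 3: long steps.** On $\{R\le\delta\}$ we have $\ell_*\lesssim\ell(x)$, so this region contributes $O(D\|\ell\|^2)$.

Suppose that $R(z)>\delta$ and $\ell_*(z)>0$. Then $|\nabla V(x)|\le G+2+R$, while $\sqrt\Lambda\gtrsim1/h\gg G$. This forces $\sqrt\Lambda\le2|p|$. Hence $|p|\gtrsim1/h$ and $R\le R_p:=2(A+2)h|p|$.

The local Lipschitz constant of $w$ at $y$ is at most $C\ell(y')$ whenever $|y-y'|<\delta$. Averaging over $y'$ gives
$$\ell_*(z)^2\lesssim\frac1{\mathrm{vol}\,B(0,\delta)}\int_{B(x,2R_p)}\ell(y')^2\,dy' .$$
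For $y'\in\mathcal G$ in this ball, $\pi(x)\le\pi(y')\exp(2R_p(G+3)+2R_p^2)$. For fixed $p$, the integral of $\Lambda(1+R)^2\ell_*^2$ over such $x$ is thus at most
$$C|p|^4\,(2R_p/\delta)^d\,e^{2R_p(G+3)+2R_p^2}\,\|\ell\|^2\lesssim e^{|p|^2/8}\,\|\ell\|^2,$$
because $hD$ is small. Finally, $\Pi(e^{|p|^2/8}\mathbb 1_{|p|\ge c/h})\le2^{d/2}e^{-c^2/(8h^2)}\le1$. ∎

### 3.4 Regularity of the test function

Write $\Theta[g]=|\nabla g|+\|\nabla_p\nabla_xg\|_{\rm HS}$.

**Lemma 3.5** (Mixed derivatives). *For $1\le t\le3$, $\phi\in C_b^\infty$ and all $z,z'$,*
$$\Theta[\mathbf P_t\phi](z')^2\lesssim e^{C|z-z'|^2}\,\mathbf P_t|\nabla\phi|^2(z).$$

*Proof.* Let $0\le r\le1/2$. By (2.4) and (2.3),
$$|\nabla\mathbf P_{t-r}\phi|^2(y')\lesssim e^{C|y-y'|^2}\,\mathbf P_{t-r}|\nabla\phi|^2(y).$$
Evaluate this at time $r$ along the synchronous coupling started from $(z,z')$. This gives
$$\mathbf P_r|\nabla\mathbf P_{t-r}\phi|^2(z')\lesssim e^{C|z-z'|^2}\,\mathbf P_t|\nabla\phi|^2(z).\tag{3.3}$$
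The case $r=0$ bounds the gradient. Differentiating the backward equation in $x$ yields
$$\nabla_x\mathbf P_t\phi=\mathbf P_{1/2}\nabla_x\mathbf P_{t-1/2}\phi-\int_0^{1/2}\mathbf P_r\big(\nabla^2V\,\nabla_p\mathbf P_{t-r}\phi\big)\,dr .$$
For a vector field $\Psi$, summing (2.2) over its components gives $\|\nabla_p\mathbf P_r\Psi\|_{\rm HS}\lesssim r^{-1/2}(\mathbf P_r|\Psi|^2)^{1/2}$. The singularity at $r=0$ is integrable, so (3.3) completes the proof. ∎

Now fix $\phi$ as in Proposition 3.3, and put
$$g=\mathbf P^m\phi,\qquad v=\mathbf P^{m+1}|\nabla\phi|^2,\qquad\psi=\mathbf O_hg .$$
Let $\psi_{\rm e}$ and $\psi_{\rm o}$ be the even and odd parts of $\psi$ in $p$. Define
$$\sigma(z)^2=\sup\big\{\mathbf O_t\big(\Theta[\mathbf P_sg]^2\big)(y):\ |y-z|\le R(z),\ 0\le s,t\le h\big\},\qquad\omega=\sigma+\mathbf S\sigma+|\psi_{\rm o}| .$$
Both $\psi$ and $\psi_{\rm e}$ are $\omega(z)$-Lipschitz on $B(z,R(z))$.

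**Lemma 3.6** (Envelope). *We have $\omega\lesssim1$. Moreover, $\Pi(\Lambda\omega^2)\lesssim D\,\Pi v$ wherever $|\nabla V|\le G+2$.*

*Proof.* The first claim follows from Lemma 3.5 with $z=z'$.

For the second, let $\theta=c/D$ with $c$ small; we may assume $h\le\theta$. Let $z_\theta=(x,(1-\theta)p)$ and $Z\sim\delta_{z_\theta}\mathbf P_{h-s}$. Lemma 3.5 gives
$$\Theta[\mathbf P_sg](y')^2\ \mathbb Ee^{-C|y'-Z|^2}\lesssim v(z_\theta).$$
Since $\mathbb E|Z-z_\theta|^2\lesssim hd+h^2\Lambda(z)$, Jensen's inequality yields
$$\Theta[\mathbf P_sg](y')^2\lesssim\exp\big(C|y'-z_\theta|^2+Ch^2\Lambda(z)\big)\,v(z_\theta).$$

Average this over $y'\sim\delta_y\mathbf O_t$. The Gaussian increment costs a constant factor, because $hd$ is small. When $|\nabla V(x)|\le G+2$, we obtain $\sigma(z)^2\lesssim e^{C\theta^2|p|^2}v(z_\theta)$. Also $D+|p|^2\lesssim De^{\theta|p|^2/4}$. The substitution $p\mapsto(1-\theta)p$ now gives
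$$\Pi\big((D+|p|^2)\sigma^2\big)\lesssim D\,\Pi\big(e^{\theta|p|^2/2}\,v(z_\theta)\big)\le D(1-\theta)^{-d}\,\Pi v\lesssim D\,\Pi v .$$
The same bound holds for $\mathbf S\sigma$. Finally $\Pi\psi_{\rm o}=0$, so (2.1) gives $\Pi(\Lambda\psi_{\rm o}^2)\lesssim D\,\Pi|\nabla_p\psi|^2\le D\,\Pi\sigma^2$. ∎

### 3.5 Cancellation from detailed balance

*Proof of Proposition 3.3.* Let $F=w^2$, and let $L_F(z)$ be its Lipschitz constant on $B(x,R(z))$. Then
$$L_F\le2(w+R\ell_*)\ell_*,\qquad|f_n-F|\le\rho^2+2w|\rho| .$$
Define
$$\mathcal E=\int\Lambda\,\big(|f_n-F|+(1+R)L_F\big)\,\omega\,d\boldsymbol\pi .$$
By Young's inequality and Lemmas 3.4 and 3.6,
$$\mathcal E\lesssim\int\Lambda\,\big(\rho^2+(1+R)^2\ell_*^2+w^2\omega^2\big)\,d\boldsymbol\pi\lesssim D\,\big(\mathcal D_n+\langle w^2,v\rangle\big)\lesssim D\,\big(\mathcal D_n+\boldsymbol\mu_n(v)\big).$$
The last step uses $w^2\le2f_n+2\rho^2$ and $v\lesssim1$. It remains to show that both terms in
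$$\langle f_n,(\mathbf Q-\mathbf P)g\rangle=\langle f_n,(\mathbf M-\mathbf H_h)\psi\rangle+\langle f_n,(\mathbf H_h\mathbf O_h-\mathbf P)g\rangle$$
are $O(h^2\mathcal E)$.

**The Metropolis step.** Suppose that $\varphi$ is $L$-Lipschitz on $B(z,R(z))$. Assumption 3.1(2) and the bound $rR\le\sqrt r\,R\lesssim h^2\Lambda$ give
$$|(\mathbf M-\mathbf H_h)\varphi(z)|\lesssim h^2\Lambda(z)\,\big(|\varphi(Sz)-\varphi(z)|+L\big).\tag{3.4}$$
Hence $|\langle f_n-F,(\mathbf M-\mathbf H_h)\psi\rangle|\lesssim h^2\mathcal E$.

For the contribution of $F$, we use that $\mathbf M\mathbf S$ and $\mathbf H_h\mathbf S$ are reversible and that $\mathbf SF=F$. For the odd part of $\psi$, this moves the operator onto $F$:
$$\langle F,(\mathbf M-\mathbf H_h)\psi_{\rm o}\rangle=-\langle(\mathbf M-\mathbf H_h)F,\psi_{\rm o}\rangle .$$
By (3.4) the right side is $O(h^2\mathcal E)$. For the even part, and $\mathbf L\in\{\mathbf M,\mathbf H_h\}$, reversibility gives
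$$\langle F,(\mathbf L-I)\psi_{\rm e}\rangle=-\frac12\iint\big(F(z')-F(z)\big)\big(\psi_{\rm e}(z')-\psi_{\rm e}(z)\big)\,\mathbf L(z,dz')\,\boldsymbol\pi(dz).$$
Rejections contribute nothing here. So the absolute value is at most $\int R^2L_F\,\omega\,d\boldsymbol\pi\lesssim h^2\mathcal E$.

**The splitting error.** The generator of $\mathbf H_t$ is $\mathcal A_+-\mathcal A_-$, where
$$\mathcal A_+=p\cdot\nabla_x-\nabla_x\cdot\nabla_p,\qquad\mathcal A_-=\nabla V\cdot\nabla_p-\nabla_x\cdot\nabla_p .$$
The identity $\nabla_p\mathbf O_t=e^{-\gamma t}\mathbf O_t\nabla_p$ and its adjoint give $\mathcal A_\pm\mathbf O_t=e^{\pm\gamma t}\mathbf O_t\mathcal A_\pm$. Differentiating $\mathbf H_t\mathbf O_t\mathbf P_{h-t}$ in $t$, we get
$$\mathbf H_h\mathbf O_h-\mathbf P=\int_0^h\mathbf H_t\mathbf O_t\big[(e^{\gamma t}-1)\mathcal A_++(1-e^{-\gamma t})\mathcal A_-\big]\mathbf P_{h-t}\,dt .$$
It therefore suffices to show $|\langle f_n,\mathbf H_t\mathbf O_t\mathcal A_\pm g'\rangle|\lesssim\mathcal E$ for $g'=\mathbf P_{h-t}g$.

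Since $|\mathcal A_\pm g'|\le\sqrt\Lambda\,\Theta[g']$, Cauchy–Schwarz gives $|\mathbf H_t\mathbf O_t\mathcal A_\pm g'|\lesssim\sqrt\Lambda\,\sigma$. Also $|f_n-\mathbf H_tF|\le|f_n-F|+RL_F$. So we may replace $f_n$ by $\mathbf H_tF$ at a cost $O(\mathcal E)$. What remains is
$$\langle\mathbf H_tF,\mathbf H_t\mathbf O_t\mathcal A_\pm g'\rangle=\langle F,\mathcal A_\pm g'\rangle .$$
Integration by parts gives $\langle F,\mathcal A_+g'\rangle=0$ and $\langle F,\mathcal A_-g'\rangle=\langle\nabla F,\nabla_pg'\rangle$. The latter has absolute value at most $\mathcal E$. ∎

### 3.6 Summing the local errors

*Proof of Theorem 3.2.* Apply Assumption 3.1(3) on at most five consecutive blocks and use Lemma 2.1. This gives
$$\mathsf{TV}(\boldsymbol\mu_{n+k},\boldsymbol\mu_n\mathbf P^k)\lesssim h\,(d+\mathsf K_0)\qquad(m\le k\le5m).\tag{3.5}$$
So assume $N>5m$, and let $N'=N-3m$.

Fix $\phi\in C_b^\infty$ with values in $[0,1]$. Put $\phi_n=\mathbf P^{N-m-n}\phi$ and $\boldsymbol\nu_n=\boldsymbol\mu_n\mathbf P^m$. For $n\le N'$ define
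$$v_n=\mathrm{Var}_{2mh}\,\phi_{n+2m},\qquad\Xi_n=h\sum_{k=0}^{2m}\mathbf P^k\phi_{n+k}^2 .$$
Then $0\le\Xi_n\le5$. Since $\phi_n^2\le\mathbf P\phi_{n+1}^2$, we have for $n<N'$
$$\mathbf P\Xi_{n+1}-\Xi_n=h\,\big(\mathbf P^{2m+1}\phi_{n+2m+1}^2-\phi_n^2\big)\ge h\,\mathbf Pv_{n+1}.\tag{3.6}$$

We claim that $|\nabla\phi_n|^2+|\nabla\Xi_n|^2\lesssim v_n\le1$. For $\phi_n$ this is (2.2). For the terms of $\Xi_n$ there are two cases.

- If $k\ge m$, then (2.2) gives $|\nabla\mathbf P^k\phi_{n+k}^2|^2\lesssim\mathrm{Var}_{kh}(\phi_{n+k}^2)\le4v_n$.
- If $k<m$, then (2.4) and (2.2) give $|\nabla\mathbf P^k\phi_{n+k}^2|^2\lesssim\mathbf P^k\,\mathrm{Var}_{(2m-k)h}\,\phi_{n+2m}\le v_n$.

Let $\Sigma=h\sum\boldsymbol\nu_n\mathbf Pv_{n+1}$ and $\mathcal K=h\sum\mathcal D_n$, with both sums over $m\le n<N'$. Apply Proposition 3.3 to $\Xi_{n+1}$ and sum over $n$. By (3.6),
$$\Sigma\le5+ChD\,(\mathcal K+\Sigma).$$
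Since $hD$ is small, $\Sigma\lesssim1+\mathcal K$. Now apply Proposition 3.3 to $\phi_{n+1}$ and sum:
$$\big|\boldsymbol\mu_{N'}\mathbf P^{3m}\phi-\boldsymbol\mu_m\mathbf P^{N-m}\phi\big|\lesssim hD\,(\mathcal K+\Sigma)\lesssim hD\,(1+\mathcal K).$$
Bound $\mathcal K$ by (3.1), and use (3.5) for the first $m$ and the last $3m$ steps. Taking the supremum over $\phi$ proves the theorem. ∎

## 4 Application to generalized Hamiltonian Monte Carlo

From $(x,p)$, GHMC proposes the Verlet step
$$x'=x+hp-\tfrac{h^2}2\nabla V(x),\qquad p'=p-\tfrac h2\big(\nabla V(x)+\nabla V(x')\big).$$
It accepts with probability $1\wedge e^{-\Delta H}$, where $\Delta H$ is the change in $V(x)+|p|^2/2$. On rejection it moves to $(x,-p)$. It then applies $\mathbf O_h$.

**Theorem 4.1** (GHMC). *Let $\mathbf Q$ be the GHMC kernel with $h\le1$. Write $\mathsf K=\mathsf{KL}(\boldsymbol\mu\,\|\,\boldsymbol\pi)$ and $\mathsf R=\mathsf R_2(\boldsymbol\mu\,\|\,\boldsymbol\pi)$. For all $T=Nh\ge1$,*
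$$\mathsf{TV}(\boldsymbol\mu\mathbf Q^N,\boldsymbol\mu\mathbf P_T)\lesssim h\,D\,(1+\mathsf K),$$
*where $D$ may be taken to be any of the following.*

1. ***Bounded force:*** $D=d+\|\nabla V\|_\infty^2$.
2. ***General potential:*** $D=d+\mathsf R+\log T$.
3. ***Poincaré inequality for $\pi$ with constant $\kappa\ge1$:*** $D=d+\mathsf R+\log(\kappa/h)$.

The hypotheses of the framework are verified in Appendix A.

**Lemma 4.2.** *For $h\le c$, GHMC satisfies Assumption 3.1 with $A$ depending only on $\gamma$.*

*Proof of Theorem 4.1.* We may assume $h\le c$. Case 1 is Theorem 3.2 with $G^2=D$, since then $b_n=0$.

For case 2, Cauchy–Schwarz, data processing and Lemma 2.1 give
$$b_n\le e^{\mathsf R/2}\,\pi\big(|\nabla V|^4\,\mathbb 1_{|\nabla V|>G}\big)^{1/2}\lesssim\exp\big(\mathsf R/2+d/4-G^2/16\big).$$
With $G^2=16D$ we get $b_n\lesssim1/T$, so $h^2\sum_{n<N}b_n\lesssim h$.

For case 3, let $\phi$ have mean zero. The Poincaré inequality for $\boldsymbol\pi$ and (2.2) give
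$$\|\mathbf P_1\phi\|^2\le\kappa\,\|\nabla\mathbf P_1\phi\|^2\lesssim\kappa\,\big(\|\phi\|^2-\|\mathbf P_1\phi\|^2\big).$$
Hence $\mathsf{TV}(\boldsymbol\mu\mathbf P_{T_0},\boldsymbol\pi)\le h$ for some $T_0\in h\mathbb N$ with $1\le T_0\lesssim\kappa\,(\mathsf R+\log(1/h))$. Use case 2 up to time $T_0$. After that, the distance of each of the two laws to $\boldsymbol\pi$ is non-increasing, and the triangle inequality concludes. ∎

## 5 Lower bounds

### 5.1 Unadjusted discretizations

Let $\mathsf b(t)=(1-e^{-\gamma t})/\gamma$ and $\mathsf c(t)=\int_0^t\mathsf b$. Let $(X^0_t,P^0_t)$ solve (ULD) from $(x,p)$ with zero force. The randomized midpoint scheme RM–ULMC of [ACZ25], a variant of that of [SL19], is
$$\begin{aligned}Y^{\mathsf u}&=X^0_{\mathsf uh}-\mathsf c(\mathsf uh)\nabla V(x),&x'&=X_h^0-\mathsf c(h)\nabla V(Y^{\mathsf u}),\\ Y^{\mathsf v}&=X^0_{\mathsf vh}-\mathsf c(\mathsf vh)\nabla V(x),&p'&=P_h^0-\mathsf b(h)\nabla V(Y^{\mathsf v}).\end{aligned}\tag{5.1}$$
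The times $\mathsf u,\mathsf v\in[0,1]$ are drawn afresh at each step, independently of the noise. They have densities proportional to $1-e^{-\gamma h(1-u)}$ and $e^{\gamma hv}$, and may be coupled in any way. Taking $\mathsf u=\mathsf v=0$ gives the exponential Euler scheme ULMC.

**Theorem 5.1** (Linear accumulation). *Let $\hat{\mathbf P}$ be the kernel of ULMC, of RM–ULMC, or of GHMC with every proposal accepted. There is $C_\star=C_\star(\gamma)$ such that the following holds for all $h\le1/2$ and $N\ge h^{-C_\star}$. There are a potential $V$ on $\mathbb R$ with $|V'|,|V''|\le1$ and a law $\boldsymbol\mu\le30\,\boldsymbol\pi$ for which*
$$\mathsf{TV}(\boldsymbol\mu\hat{\mathbf P}^N,\boldsymbol\mu\mathbf P_{Nh})\ge0.9,\qquad\mathsf{KL}(\boldsymbol\mu\hat{\mathbf P}^N\,\|\,\boldsymbol\mu\mathbf P_{Nh})\ge h^{C_\star}N .$$

Thus the linear dependence on $T$ in [ACZ25, Theorem 4.1(iii)] is attained by the schemes to which it is applied there. We make no claim about the optimal power of $h$.

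### 5.2 Dependence on the initial entropy

**Proposition 5.2** (Sharpness for GHMC). *There are a friction $\gamma>0$ and constants $c,C>0$ such that the following holds whenever $h\le c$ and $C\log(1/h)\le k\le c/h$. There are a potential $V$ on $\mathbb R$ with $|V''|\le1$ and $|V'|^2\le C\log(1/h)$, a law $\boldsymbol\mu$ with $\mathsf{KL}(\boldsymbol\mu\,\|\,\boldsymbol\pi)\le k$, and $N\ge1/h$ for which*
$$\mathsf{TV}(\boldsymbol\mu\mathbf Q^N,\boldsymbol\mu\mathbf P_{Nh})\ge c\,hk .$$

In this example Theorem 4.1 gives the upper bound $O(hk\log(1/h))$. The example relies on inertia. A particle runs down a washboard [Ris89, Chapter 11], and a single rejection can trap it. Both lower bounds are proved in Appendix B.

## A Proofs for Section 4

*Proof of Lemma 4.2.* **Detailed balance and local error.** The Verlet map followed by $S$ is a volume-preserving involution. So $\mathbf M\mathbf S$ is a Metropolis kernel, and it is reversible. Both the Verlet map and $\Phi_h$ equal $z+h(p,-\nabla V(x))+O(h^2\sqrt\Lambda)$. A direct calculation gives
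$$\Delta H=V(x')-V(x)-\tfrac12\big(\nabla V(x)+\nabla V(x')\big)\cdot(x'-x)+\tfrac{h^2}8\big(|\nabla V(x')|^2-|\nabla V(x)|^2\big).\tag{A.1}$$
Hence $r\le|\Delta H|\lesssim h^2\Lambda$.

**Accuracy over unit time.** Fix $m\le k\le2m$. Write $\Lambda_0=\Lambda(z)$, $a=e^{-\gamma h}$ and $\nu=\delta_z\mathbf P_{kh}$. By Grönwall's inequality, $\mathbb E\Lambda\lesssim\Lambda_0$ up to time $kh$ along ULD, along ULMC, and along the chain $(X_n,P_n)$ that accepts every proposal.

The probability of any rejection is therefore $O(h\Lambda_0)$, and it suffices to treat $(X_n,P_n)$. With $W_n=P_n-\frac h2\nabla V(X_n)$ and $\zeta_n\sim\mathcal N(0,(1-a^2)I)$, this chain reads
$$X_{n+1}=X_n+hW_n,\qquad W_{n+1}=aW_n-\tfrac{1+a}2h\,\nabla V(X_{n+1})+\zeta_n .$$

*Step 1: an auxiliary chain.* Let $\lambda=\gamma^{-1}\tanh(\gamma h/2)$, so that $h-2\lambda\asymp h^3$. In the coordinates $(Y,U)=(X-\lambda P,P)$, ULMC becomes
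$$\begin{aligned}Y_{n+1}&=Y_n+2\lambda U_n-\gamma^{-1}(h-2\lambda)\,\nabla V(Y_n+\lambda U_n)+\zeta_n^\perp,\\ U_{n+1}&=aU_n-\mathsf b(h)\,\nabla V(Y_n+\lambda U_n)+\zeta_n,\end{aligned}$$
where $\zeta_n^\perp\sim\mathcal N(0,\frac2\gamma(h-2\lambda)I)$ is independent of $\zeta_n$. Compare it with the chain
$$Y_{n+1}=Y_n+hU_n+\zeta_n^\perp,\qquad U_{n+1}=aU_n-h\nabla V(Y_n)+\zeta_n,\tag{A.2}$$
also started at $(x-\lambda p,p)$.

The conditional means differ by $O(h^3\sqrt\Lambda)$ in $Y$ and by $O(h^2\sqrt\Lambda)$ in $U$. The noise variances are of order $h^3$ and $h$. By the chain rule, the KL divergence over $k$ steps is $O(h^2\Lambda_0)$. Girsanov's theorem gives the same bound between ULMC and ULD.

*Step 2: a shift.* Take the $\zeta_n^\perp$ independent of $(X_n,W_n)$, and condition on all of them. Set $\Delta_0=-\lambda p$, $\Gamma_0=\frac h2\nabla V(x)$, and
$$\Gamma_n=\big(1-\tfrac nk\big)\big(\Gamma_0+\tfrac nk\,e\big),\qquad\Delta_{n+1}=\Delta_n+h\Gamma_n+\zeta_n^\perp,$$
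where the vector $e$ is chosen so that $\Delta_k=0$. Then $|e|\lesssim|\Delta_0|+|\Gamma_0|+|\sum_n\zeta_n^\perp|$. Thus $\Delta_n$, $\Gamma_n$ and $(\Gamma_{n+1}-\Gamma_n)/h$ are all $O(h\sqrt{\Lambda_0})$ in $L^2$.

The process $(X_n+\Delta_n,W_n+\Gamma_n)$ starts at $(x-\lambda p,p)$ and ends at $(X_k,W_k)$. It obeys (A.2), except for the predictable momentum drift
$$\Gamma_{n+1}-a\Gamma_n+h\nabla V(X_n+\Delta_n)-\tfrac{1+a}2h\,\nabla V(X_{n+1}).$$
This drift is $O(h^2\sqrt{\Lambda_0})$ in $L^2$, so its KL cost is again $O(h^2\Lambda_0)$. By Pinsker's inequality, the law of $(X_k,W_k)$ is within $O(h\sqrt{\Lambda_0})$ in TV of the image of $\nu$ under $(x,p)\mapsto(x-\lambda p,p)$.

*Step 3: undoing the changes of coordinates.* The second inequality of Proposition 2.2 gives $\nu(|\nabla\log\nu|^2)\lesssim d$. Let $\Psi_t$ be the flow of either of the divergence-free fields $\mathsf w=(p,0)$ and $\mathsf w=(0,\nabla V)$. Integration by parts gives
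$$\mathsf{TV}\big((\Psi_t)_\#\nu,\nu\big)\le|t|\;\nu\big(|\mathsf w|\,|\nabla\log\nu|\big)\lesssim|t|\,\Lambda_0 .$$
Both changes of coordinates are flows of this kind with $|t|\le h$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

We write $\lesssim_h$ for inequalities that hold up to a factor $h^{-C}$ with $C=C(\gamma)$. First consider the periodic force
$$-V'=\epsilon F,\qquad F(x)=\cos x+\cos qx+\cos((q+1)x),$$
where $q\ge3$ is an integer and $0<\epsilon\le1$. Let $\boldsymbol\pi_0$ be the law under which $x$ is uniform on $[0,2\pi]$ and $p$ is an independent standard Gaussian.

**Step 1: structure of the schemes.** List the points $Y_i$ at which the force is evaluated, with their times $t_i$. There are three per step for (5.1) and two per step for Verlet. Unrolling the recursion gives
$$Y_i=Y_i^0+\epsilon\sum_{j<i}c_{ij}F(Y_j),$$
where $Y^0_i$ is the corresponding point for zero force. The coefficients satisfy $0\le c_{ij}\lesssim_h1$, and they vanish unless $t_j<t_i$.

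For (5.1), the nonzero coefficients are as follows, with $j$ in step $n$.

- If $j$ is the initial point of the step and $i$ is in the same step, then $c_{ij}=\mathsf c(t_i-t_j)$.
- If $j$ is the $\mathsf u$-point and $i$ is in a later step, then $c_{ij}=\mathsf c(h)$.
- If $j$ is the $\mathsf v$-point and $i$ is in a later step, then $c_{ij}=\mathsf b(h)\,\mathsf b(t_i-(n+1)h)$.

Let $J_n=X_n+\varkappa P_n$, where $\varkappa=1/\gamma$ for (5.1) and $\varkappa=h/(1-e^{-\gamma h})$ for Verlet. Then $J_{n+1}-J_n$ is a centered Gaussian plus $\epsilon\sum_i\varpi_iF(Y_i)$, with the sum over step $n$. The weights $\varpi_i\ge0$ are deterministic, and their sum is $\gtrsim_h1$. In (5.1), only the $\mathsf u$- and $\mathsf v$-points have nonzero weight.

We claim that
$$\mathbb E[c_{ij};\,t_i-t_j\le s]\lesssim_hs^2,\qquad\text{with $s^3$ in place of $s^2$ if }\varpi_i>0.\tag{B.1}$$
Only $s<h$ matters, and then the left side vanishes for ULMC and Verlet. For RM–ULMC, the claim follows from three observations.

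- Within a step, $c_{ij}\le s^2$ and the event has probability $\lesssim_hs$.
- Across a step boundary, a $\mathsf u$-point $j$ contributes $s^2$, because the density of $\mathsf u$ vanishes at $1$. A $\mathsf v$-point $j$ contributes $s$ from its probability and $s$ from $c_{ij}$.
- Across a step boundary, if $\varpi_i>0$, the independent random time $t_i$ contributes a further factor $s$.

**Step 2: expansion in $\epsilon$.** Start from $\boldsymbol\pi_0$, and fix $i$ outside the first step with $\varpi_i>0$. Given the times, the differences of the $Y_j^0$ are centered Gaussians. Expand $F$ in exponentials.

In $\mathbb EF(Y_i)$, the constant term vanishes because $F$ has mean zero. The coefficient of $\epsilon$ vanishes because opposite frequencies cancel in $\mathbb E[F'(Y_i^0)F(Y_j^0)]$. The coefficient of $\epsilon^2$ is $I_1+I_2$, where
$$I_1=-\frac1{16}\sum_{k,j,l}k_1^2\,\mathbb E\big[c_{ij}c_{il}\,e^{-\mathcal V/2}\big],\qquad I_2=-\frac18\sum_{k,j,l}k_1k_2\,\mathbb E\big[c_{ij}c_{jl}\,e^{-\mathcal V/2}\big].$$
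Here $k$ ranges over the permutations of $\pm(1,q,-q-1)$, and $\mathcal V$ is the variance of $k_1Y_i^0+k_2Y_j^0+k_3Y_l^0$ given the times.

All terms of $I_1$ are non-positive. Keep one with $k_1=1$ and $j=l$ in the preceding step, chosen so that $c_{ij}\gtrsim h^2$. For this term $\mathcal V\le4h^2$. Hence $I_1\le-ch^4$, uniformly in $q$.

For $I_2$, let $s=t_i-t_j$ and $s'=t_j-t_l$. Then $\mathcal V$ is the variance of $k_1(Y_i^0-Y_j^0)-k_3(Y_j^0-Y_l^0)$. We claim that
$$1+\mathcal V\gtrsim_h\begin{cases}q^2(s^2\wedge s)+s'&\text{if }|k_1|\ge q,\\ s+q^2(s'^2\wedge s')&\text{if }|k_1|=1.\end{cases}\tag{B.2}$$

For (5.1), the two increments are integrals of a stationary Ornstein–Uhlenbeck process. Such an integral over length $s$ has variance $\asymp s^2\wedge s$. Given the momenta at its endpoints, it has variance $\asymp s^3\wedge s$. Conditioning on the momenta at the three times therefore gives
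$$\mathcal V\gtrsim k_1^2\,(s^3\wedge s)+k_3^2\,(s'^3\wedge s'),$$
and so $s+s'\lesssim1+\mathcal V$. If $|k_1|=1$ or $|k_3|=1$, the triangle inequality in $L^2$ now gives (B.2). If $|k_2|=1$, then $k_1$ and $-k_3$ have the same sign, and (B.2) follows because the increments are positively correlated.

For Verlet, the momenta form an autoregressive sequence with spectral density $\gtrsim_h1$. So $\mathcal V\gtrsim_hk_1^2s+k_3^2s'$, which also gives (B.2).

By (B.1) and (B.2), the terms of $I_2$ with $|k_1|\ge q$ have total size $\lesssim_hq^2\cdot q^{-3}$. Those with $|k_1|=1$ have total size $\lesssim_hq\cdot q^{-2}$. Thus $|I_2|\lesssim_h1/q$, and we can fix $q\lesssim_h1$ so that $I_1+I_2\le-ch^4/2$ for all such $i$.

**Step 3: a corrector.** We pass to long times using Poisson equations, as in [MST10]. Let $\mathcal F$ be the space of smooth functions, periodic in $x$, whose derivatives grow at most polynomially in $p$. Write $\hat{\mathbf P}_\epsilon$ for the kernel.

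After $n$ steps with zero force,
$$P_n=e^{-\gamma nh}p+\zeta,\qquad X_n=x+\alpha_np+\lambda_n\zeta+\zeta'.$$
Here $\alpha_n,\lambda_n$ are bounded, and $\zeta,\zeta'$ are independent centered Gaussians with $\mathrm{Var}\,\zeta'\ge cnh-C$. So for $\psi\in\mathcal F$, the function $\hat{\mathbf P}_0^n\psi-\boldsymbol\pi_0(\psi)$ and each of its derivatives decay like $e^{-cnh}$ times a polynomial in $p$. In particular, the Poisson equation for $\hat{\mathbf P}_0$ is solvable in $\mathcal F$ for centered data.

Let $\hat{\mathbf P}^{(j)}$ be the Taylor coefficients in $\epsilon$ of $\hat{\mathbf P}_\epsilon$. Let $E^{(j)}$ be those of $E_\epsilon(z)=\mathbb E_z[J_1-J_0]$. The operators $\hat{\mathbf P}^{(j)}$ preserve $\mathcal F$, and they annihilate constants for $j\ge1$. For $k=1,2,3$, choose constants $\theta_k$ and functions $\psi_k\in\mathcal F$ such that
$$(I-\hat{\mathbf P}_0)\psi_k=E^{(k)}+\sum_{1\le j<k}\hat{\mathbf P}^{(j)}\psi_{k-j}-\theta_k .$$
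Then $\psi_\epsilon=\sum_k\epsilon^k\psi_k$ satisfies
$$|\psi_\epsilon|\lesssim_h(1+|p|)^C,\qquad\Big|E_\epsilon+\hat{\mathbf P}_\epsilon\psi_\epsilon-\psi_\epsilon-\sum_k\theta_k\epsilon^k\Big|\lesssim_h\epsilon^4(1+|p|)^C.\tag{B.3}$$

The Taylor coefficients of $\boldsymbol\pi_0\hat{\mathbf P}_\epsilon^n\psi$ are bounded uniformly in $n$. Indeed, they are sums of terms $\boldsymbol\pi_0\hat{\mathbf P}^{(j_1)}\hat{\mathbf P}_0^{n_1}\cdots\hat{\mathbf P}^{(j_r)}\hat{\mathbf P}_0^{n_r}\psi$, and these decay exponentially in each $n_i$. Summing (B.3) along the chain therefore identifies $\theta_k$ as the limit of the coefficient of $\epsilon^k$ in $n^{-1}\mathbb E_{\boldsymbol\pi_0}[J_n-J_0]$. By Step 2, $\theta_1=\theta_2=0$ and $-\theta_3\gtrsim_h1$.

Put $\upsilon=-\theta_3\epsilon^3$. Start from any position, with a standard Gaussian momentum. The force is bounded, so each moment of $P_n$ is $\lesssim_h1$. By (B.3), the process $J_n+\psi_\epsilon(X_n,P_n)+\upsilon n$ is a martingale plus a drift of size $\lesssim_h\epsilon^4$ per step in $L^1$. Doob's inequality gives
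$$\mathbb E\max_{n\le N}|X_n-X_0+\upsilon n|\lesssim_h\sqrt N+\epsilon^4N .$$
The same bound holds with $X_n$ replaced by any evaluation point of step $n$.

Fix $\epsilon\gtrsim_h1$ sufficiently small, with $\epsilon(2q+2)\le1/2$, and let $N\ge h^{-C_\star}$. By Markov's inequality, all these deviations are at most $\upsilon N/10$ with probability at least $0.99$.

**Step 4: conclusion.** Let $L=\upsilon N$, which is large. Add to the periodic potential a smooth even convex function that vanishes on $[-2L,2L]$, has second derivative at most $1/2$, and has slope $1/2$ beyond $2L+2$. Let $\boldsymbol\mu$ be $\boldsymbol\pi$ conditioned on $|x|\le L/10$, so that $\boldsymbol\mu\le30\boldsymbol\pi$. With probability at least $0.99$, the chain never meets the added term and ends in $\{x\le-0.8L\}$.

For the diffusion we use the forward–backward decomposition of [LZ88]. In stationarity, $(X_{T-t},-P_{T-t})$ also solves (ULD), with some Brownian motion $\tilde B$. Subtracting the two integrated momentum equations gives
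$$X_T-X_0=\frac{B_T-\tilde B_T}{\sqrt{2\gamma}} .$$
With $T=Nh$, it follows that
$$\boldsymbol\mu\mathbf P_T\{x\le-0.8L\}\le30\,\mathbb P_{\boldsymbol\pi}\big(|X_T-X_0|\ge0.7L\big)\le120\exp\big(-\gamma\upsilon^2N/(9h)\big).$$
Testing the two laws on this event proves both claims, after increasing $C_\star$. ∎

### B.2 Proof of Proposition 5.2

**Step 1: a bistable landscape.** Fix a small $\gamma$. Let $U$ be smooth, with $U'$ periodic and $|U''|\le1/2$. Each period consists of two parts.

- A long slope on which $U'=-1$, ending at $y=0$.
- A bump of width $O(1/\gamma)$. On it, $U$ has one non-degenerate minimum and then one maximum, of value $U(0)+0.4/\gamma^2$, and $U\ge U(0)-O(1)$.

Consider the equation $\ddot y=-U'(y)-\gamma\dot y$. Let $\mathcal Z$ be the set of states with $y\in[-2,-1]$, modulo the period, and $\gamma\dot y\in[0.99,1.01]$. There are two regimes.

- *Running.* From $\mathcal Z$, the particle reaches the bump with kinetic energy at least $0.49/\gamma^2$. It loses $O(1/\gamma)$ to friction there, so it crosses. If the slope is long enough, it traverses the next copy of $[-2,-1]$ with $\gamma\dot y\in[0.999,1.001]$.
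- *Trapped.* A particle sent up the slope with speed $\varsigma/\gamma$ stops after a distance $(\varsigma-\log(1+\varsigma))/\gamma^2$. From a small neighborhood of $S\mathcal Z$, this distance is at most $0.32/\gamma^2$. The energy is then below the top of the bump, and the particle converges to the minimum.

**Step 2: the example.** Let $\ell^2=C\log(1/h)$ and $\eta=h\ell/\gamma$, and let $n_0\asymp k/\ell^2$ be a positive integer. Set
$$V(x)=\ell^2\,U(x/\ell)+\tfrac12\eta^2\cos(x/\eta),$$
where $U$ is modified to increase linearly after a large multiple of $n_0$ periods. Let $\boldsymbol\mu$ be uniform on a unit square in the first copy of $\ell\mathcal Z$. Then $\mathsf{KL}(\boldsymbol\mu\,\|\,\boldsymbol\pi)\lesssim n_0\ell^2$, which is at most $k$ for a suitable $n_0$.

After division by $\ell$, both ULD and the unadjusted Verlet chain are perturbations of the equation in Step 1. The noise is of order $1/\ell$ and the drift error is $O(h)$. By Grönwall's inequality and a Gaussian tail bound, each process follows that equation on a time window of fixed length, to any fixed tolerance, with probability $1-h^3$ when $C$ is large.

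Both regimes are stable. By a union bound over windows, each therefore persists for time $1/h$ with probability $1-O(h^2)$. Choose $T=Nh\asymp n_0$ so that a running particle crosses $n_0+1$ bumps by time $T-2$. At time $T$, the diffusion is beyond these bumps with probability $1-O(h^2)$.

**Step 3: rejections.** In $\ell\mathcal Z$, a Verlet step has $\theta:=(x'-x)/\eta\in[0.98,1.02]$. With $\varphi=(x+x')/(2\eta)$, formula (A.1) becomes
$$\Delta H=-\eta^2\sin\varphi\,\Big(\sin\frac\theta2-\frac\theta2\cos\frac\theta2\Big)+O(h\eta^2).$$
The bracket is at least $0.03$, and $\varphi$ advances by about $1$ in each step. So among any seven consecutive steps in $\ell\mathcal Z$, one has rejection probability $\gtrsim h^2\ell^2$. Each passage through $\ell\mathcal Z$ takes $\asymp1/h$ steps.

Along a running trajectory, all the rejection probabilities sum to $O(Th\ell^2)=O(hk)$, which is at most $1/2$. Hence, with probability $\gtrsim n_0h\ell^2\asymp hk$, the first rejection occurs in $\ell\mathcal Z$ before the last of the $n_0+1$ bumps.

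After that rejection and the following refreshment, the rescaled state lies in the neighborhood of $S\mathcal Z$ with high probability. The diffusion started there is trapped at time $T$ with probability $1-O(h^2)$. By Assumption 3.1(3), applied on $O(T)$ blocks, GHMC started there differs from it by $O(Th\ell^2)\le1/4$ in TV. So GHMC is trapped at time $T$ with probability $\gtrsim hk$, which proves the claim. ∎

## References

[ACZ25] J. M. Altschuler, S. Chewi, M. S. Zhang. Shifted composition IV: toward ballistic acceleration for log-concave sampling. arXiv:2506.23062; STOC 2026.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BH13] N. Bou-Rabee, M. Hairer. Nonasymptotic mixing of the MALA algorithm. *IMA J. Numer. Anal.* 33, 2013.

[BRS16] V. I. Bogachev, M. Röckner, S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.* 271, 2016.

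[Büt87] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68, 1987.

[BV10] N. Bou-Rabee, E. Vanden-Eijnden. Pathwise accuracy and ergodicity of Metropolized integrators for SDEs. *Comm. Pure Appl. Math.* 63, 2010.

[CCRZ26] F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

[DS20] A. Dechant, S.-i. Sasa. Fluctuation–response inequality out of equilibrium. *Proc. Natl. Acad. Sci.* 117, 2020.

[EGZ19] A. Eberle, A. Guillin, R. Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.* 47, 2019.

[GW12] A. Guillin, F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253, 2012.

[HN26] A. Habring, L. Nagler. Reverse transportation and Harnack inequalities for underdamped Langevin in the non-convex setting. arXiv:2611.02020.

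[Hor91] A. M. Horowitz. A generalized guided Monte Carlo algorithm. *Phys. Lett. B* 268, 1991.

[LWY26] W. Lyu, X. Wang, B. Yang. A unified framework for Wasserstein convergence of ULMC methods beyond log-concavity: old and new. arXiv:2609.20713.

[LZ88] T. J. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[MFWB22] W. Mou, N. Flammarion, M. J. Wainwright, P. L. Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. *Bernoulli* 28, 2022.

[Mic97] L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 1997.

[MST10] J. C. Mattingly, A. M. Stuart, M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.

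[Ris89] H. Risken. *The Fokker–Planck Equation*, 2nd ed. Springer, 1989.

[SL19] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS 2019.

[SW24] K. Schuh, P. A. Whalley. Convergence of kinetic Langevin samplers for non-convex potentials. arXiv:2405.09992.

[TVW15] E. Thiede, B. Van Koten, J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.* 36, 2015.

[Wan14] F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.* 42, 2014.
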